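# Approximate Capacity of the Gaussian Multicast Cognitive Interference Channel with Generic Gains and Comparable Secondary Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real Gaussian multicast cognitive interference channel with any number $N$ of primary receivers and any number $M\ge3$ of secondary receivers. Link strengths grow as fixed powers of the signal-to-noise ratio $P$. Each primary receiver has its own exponents, while the secondary receivers share theirs. For almost all gains and all large $P$, we enclose the capacity region, up to a constant number of bits, between two members of an explicit family of polygons. The family is indexed by the fraction $w$ of a primary stream's rate that each secondary receiver sees as interference. Both bounds have $w=\frac12+\Theta((\log P)^{-1/(M-2)})$. This determines the generalized degrees of freedom region, and it gives the capacity region to within a constant gap when $M=3$. For $M\ge4$, every weighted sum capacity either equals its degrees-of-freedom prediction up to a constant or falls short of it by exactly the order $(\log P)^{1-1/(M-2)}$. The second case occurs in weak interference. The converse covers all codes and rests on an entropy inequality for projections of dependent vectors that is uniform in the blocklength.

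## I. Introduction

In the cognitive interference channel (CIFC) [1], a primary transmitter knows one message and a cognitive transmitter knows both. With one receiver per message, the Gaussian capacity region is known exactly in weak interference [2], [3] and to within a constant gap in general [4].

Benammar, Piantanida and Shamai [5] introduced the multicast version, in which $N$ primary receivers want the first message and $M$ secondary receivers want the second. They found the Gaussian capacity in several regimes with $M=1$, and in very strong interference with $N=1$. They left open the case of several secondary receivers in weak interference, and the case of arbitrary $N$ and $M$. The obstacle is that dirty-paper coding cancels interference at only one receiver. Results on carbon copying onto dirty paper [6], [7] do not settle the matter, because here the interference is a codeword whose structure can be designed.

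The closest related model is the compound two-antenna broadcast channel. Its degrees of freedom were bounded in [8] and determined for generic gains in [9], [10] by real interference alignment [11]. These results leave an error of $o(\log P)$. For interference channels, Li and Özgür [12] showed that vector-space alignment converges slowly in the channel diversity, but their bound covers only linear schemes.

This paper determines how well the two transmitters can align the primary signal at $M$ receivers at a large finite $P$, and deduces capacity results from this.

### Contributions and outline

Our CIFC results hold for almost all gains and large $P$, with $M\ge3$ secondary receivers that share their strength exponents. Section II defines the model. Section III gives:

- inner and outer bounds of the same form, valid in weak, strong and mixed interference;
- the generalized degrees of freedom (GDoF) region, which does not depend on $M$;
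- the capacity region to within a constant gap for $M=3$;
- the exact order of the gap to the GDoF prediction for $M\ge4$.

Section IV states the entropy inequalities behind the converse and applies them to the compound broadcast channel. Section V discusses the limits of the results.

The layered scheme and the genie signals follow [13], [14]. Additive combinatorics was applied to degrees of freedom in [15], [16]. Our Theorems 2 and 3 are differential-entropy counterparts of a bound for finite sets of rationals, conjectured by Tao [17] and proved by E. Li [18] through interpolation. Our proof of Theorem 3 is different and uses a strong data processing inequality. It also uses a lemma adapted from Raghavan [19], who builds on [20].

### Notations and conventions

Logarithms are to base 2, $x^+=\max(x,0)$ and $[1:N]=\{1,\dots,N\}$. The letter $G$, with any decoration, denotes standard Gaussian noise independent of everything else. The constants $c,C>0$, and those in $O(\cdot)$ and $\Theta(\cdot)$, may depend on $N$, $M$, the gains and the exponents. They never depend on $P$, the blocklength or the code.

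## II. Problem Definition and Rate Region

Put $\rho=\sqrt P$ and $L=\log\rho$. The channel is
$$
\begin{aligned}
Y_j&=\rho^{\gamma_j}X_1+b_j\rho^{\beta_j}X_2+G_j, && j\in[1:N],\\
Z_k&=a_k\rho^{\alpha}X_1+\rho X_2+G'_k, && k\in[1:M].
\end{aligned}
$$
Both inputs have average power at most one. The messages $W_1,W_2$ are independent and uniform. The word $X_1^n$ is a function of $W_1$, and $X_2^n$ is a function of $(W_1,W_2)$. Every $Y_j$ must decode $W_1$ and every $Z_k$ must decode $W_2$. Let $\mathcal C$ be the capacity region. When all $\gamma_j$ are equal, this is the Gaussian model of [5] with rescaled inputs.

**Assumption 1 (Comparable secondary receivers).** We have $N\ge1$ and $M\ge3$. The exponents $\gamma_j>0$, $\beta_j\ge0$ and $\alpha\ge0$ are fixed, and $\alpha$ does not depend on $k$.

Write
$$m=M-3,\qquad D=L^{1/(M-2)},\qquad K=\max_j\max(1,\alpha,\beta_j,\gamma_j).$$

For a pair $(\xi_1,\xi_2)$ we use the coordinates
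$$A=a_1\xi_1+\xi_2,\qquad B=\frac{a_1-a_3}{a_3-a_2}\,(a_2\xi_1+\xi_2).\tag{1}$$
Define the cross-ratios
$$\sigma(a)=\frac{(a_1-a)(a_3-a_2)}{(a-a_2)(a_1-a_3)},\qquad t_i=\sigma(a_{i+3}),\quad i\in[1:m].$$
For $a\neq a_2$, the form $a\xi_1+\xi_2$ is a nonzero multiple of $A+\sigma(a)B$. Likewise $\xi_1$ is a nonzero multiple of $A+\sigma(\infty)B$. Hence the $M$ forms $a_k\xi_1+\xi_2$ are nonzero multiples of
$$A,\quad B,\quad A+B,\quad A+t_1B,\ \dots,\ A+t_mB.\tag{2}$$

For an integer $\ell\ge1$, an integer polynomial in $m$ variables has *size at most $\ell$* if its total degree is at most $\ell$ and the absolute values of its coefficients sum to at most $2^\ell$.

**Assumption 2 (Generic gains).** The $a_k$ are distinct, $a_k,b_j\notin\{0,-1\}$, and $a_kb_j\ne1$. After relabelling receivers $3,\dots,M$, all $|t_i|<1$. There is a constant $\kappa$ such that, for each $s\in\{\sigma(\infty),\sigma(0),\sigma(1/b_1),\dots,\sigma(1/b_N)\}$ and each $\ell$,
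$$|p(t)+s\,q(t)|\ge2^{-\kappa\ell^{m+1}}\tag{3}$$
for all pairs $(p,q)\neq(0,0)$ of polynomials of size at most $\ell$.

**Lemma 1.** Assumption 2 holds for Lebesgue-almost all gains.

The proof is in Appendix A.

### A family of rate regions

Let $z=\min(\alpha,1)$ and
$$y_{j0}=\max(\gamma_j,\beta_j),\qquad y_{j1}=z+\max(\gamma_j-\alpha,\beta_j-1),\qquad y_{j2}=(y_{j1}-z)^+ .$$
Then $y_{j0}\ge y_{j1}\ge y_{j2}\ge0$. A *profile* is a nondecreasing 1-Lipschitz function $f:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$. Given a profile, set
$$g_j(y)=y-f(\beta_j)+f(\beta_j-y).$$
This function is nondecreasing, and $0\le g_j(y)\le y$ for $y\ge0$.

**Definition 1.** For $w\in[\frac12,1]$, $\mathcal R(w)$ is the set of $(d_1,d_2)\in\mathbb R^2$ such that, for some profile $f$, some $r_0,r_1\ge0$ and all $j$,
$$
\begin{aligned}
d_1&\le\min\{\,g_j(y_{j0}),\ \ g_j(y_{j1})+r_0,\ \ g_j(y_{j2})+r_0+r_1\,\},\\
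d_2&\le\min\{\,f(1),\ \ z+f(1-z)-wr_1,\ \ \max(\alpha,1)-r_0-wr_1\,\}.
\end{aligned}\tag{4}
$$

The profile describes how $W_2$ is spread over power levels. The number $r_0$ is the rate of a primary stream sent at full power. The number $r_1$ is the rate of an aligned primary stream, which costs each secondary receiver only $wr_1$.

Replacing $r_i$ by $\min(r_i,K)$ preserves (4), so we always take $r_0,r_1\le K$. Only finitely many values of $f$ occur in (4). Thus $\mathcal R(w)$ is the projection of a polyhedron $\Pi(w)$ whose coordinates are $d_1,d_2,r_0,r_1$ and those values. In the constraint matrix of $\Pi(w)$, **only the column of $r_1$ depends on $w$**.

## III. Capacity Results for the Multicast CIFC

Assumptions 1 and 2 are in force throughout this section.

### A. Inner and outer bounds

**Theorem 1 (Approximate capacity region).** There are constants $c,C>0$ such that, for all sufficiently large $P$:

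1. If $(d_1,d_2)\in\mathcal R(\frac12+\frac CD)$, then $\big((Ld_1-C)^+,(Ld_2-C)^+\big)\in\mathcal C$.
2. If $(R_1,R_2)\in\mathcal C$, then $\big(\frac{R_1-C}L,\frac{R_2-C}L\big)\in\mathcal R(\frac12+\frac cD)$.

*Proof.* Achievability is proved in Appendix B. The converse is proved in Appendix E, using Theorem 2. ∎

### B. Degrees of freedom and the order of the gap

Let $\mathcal R_+(w)=\mathcal R(w)\cap\mathbb R_+^2$. For fixed weights $\lambda_1,\lambda_2\ge0$, let $\varphi(w)$ be the maximum of $\lambda_1d_1+\lambda_2d_2$ over $\mathcal R_+(w)$.

**Corollary 1.**

1. The Hausdorff distance between $\mathcal C$ and $L\,\mathcal R_+(\frac12)$ is $O(L^{1-1/(M-2)})$. Hence the GDoF region is $\mathcal R_+(\frac12)$, and for $M=3$ the gap is bounded.
2. Let $M\ge4$. If $\varphi$ is constant on a right neighbourhood of $\frac12$, the weighted sum capacity is $L\varphi(\frac12)+O(1)$. Otherwise it is
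$$L\varphi(\tfrac12)-\Theta\big(L^{1-1/(M-2)}\big).$$

*Proof.* If $(d_1,d_2)\in\mathcal R(w)$, then $(d_1,d_2-K|w-w'|)\in\mathcal R(w')$.

The convex set $\mathcal R(w)$ contains $(0,1)$: take $f(v)=\min(v^+,1)$ and $r_0=r_1=0$. It also contains $(\min_j\min(1,\gamma_j),0)$: take $f=0$, $r_0=1$ and $r_1=0$. By mixing with the midpoint of these two points, any point of $\mathcal R(w)$ with both coordinates at least $-\epsilon$ lies within $O(\epsilon)$ of $\mathcal R_+(w)$.

These facts and Theorem 1 give the first claim. They also show that $\varphi$ is Lipschitz, and that the weighted sum capacity lies between $L\varphi(\frac12+\frac CD)-O(1)$ and $L\varphi(\frac12+\frac cD)+O(1)$.

The value $\varphi(w)$ is attained at a vertex of the polytope $\Pi(w)\cap\{d_1,d_2\ge0\}$. By Cramer's rule it equals one of finitely many ratios of affine functions of $w$. By continuity, a single ratio serves on a right neighbourhood of $\frac12$. A bounded ratio of this kind is either constant or has a nonzero derivative at $\frac12$. Since $\varphi$ is nonincreasing, the second claim follows. ∎

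### C. The weak interference regime

**Corollary 2 (Weak interference).** Let $M\ge4$, and let $\gamma_j=1$ and $\beta_j=\beta$ for all $j$, with $0\le\beta<\alpha\le1-\beta$. Then
$$C_{\rm sum}=\Big(1-\frac{\alpha+\beta}4\Big)\log P-\Theta\big((\log P)^{1-1/(M-2)}\big).$$

*Proof.* Put $q=f(\beta)$. Since $f(1-\alpha)\le q+1-\alpha-\beta$, (4) implies
$$
\begin{aligned}
d_1&\le1-q, & d_2&\le q+1-\beta-wr_1,\\
d_1&\le1-\alpha-q+r_0+r_1,\qquad & d_2&\le1-r_0-wr_1 .
\end{aligned}
$$
Add the first row with weight $1-w$ and the second with weight $w$. This gives $d_1+d_2\le2-\beta-w(\alpha-\beta)$. Equality holds for $f(v)=(v-\beta)^+$, $r_0=\beta$ and $r_1=\alpha-\beta$. Now apply Corollary 1. ∎

For example, with $\alpha=1$, $\beta=0$ and four secondary receivers, the sum capacity is $\frac34\log P-\Theta(\sqrt{\log P})$.

## IV. Limits of Alignment with Dependent Inputs

### A. Two entropy inequalities

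Any two secondary receivers together see both inputs, so one of them sees at least half of the primary information. This is the idea behind the outer bound of [8]. The next theorem shows that $M\ge4$ receivers cannot all be held at one half.

**Theorem 2 (Projections).** Let Assumption 2 hold, where (3) is needed only for $q=0$. Let $\xi=(\xi_1,\xi_2)$ be arbitrarily dependent random vectors in $\mathbb R^n$ with $\mathbb E\|\xi_i\|^2\le n\rho^{2K}$. Let $Q$ be any side variable, and put
$$H(\lambda,\mu)=I(\xi;\lambda\xi_1+\mu\xi_2+G\mid Q).$$
For $\lambda,\mu=O(1)$ and large $P$,
$$\max_kH(a_k,1)\ \ge\ \Big(\frac12+\frac cD\Big)H(\lambda,\mu)-O(n).$$

Appendix D reduces this to a statement about independent vectors. Let $\mathcal P$ be the class of random vectors in $\mathbb R^n$ with finite second moment and finite differential entropy. Taking $U$ and $V$ independent, define
$$\delta(U,V)=h(U+V)-h(V)=I(U;U+V),\qquad d(U,V)=\delta(U,V)+\delta(V,U).$$

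**Theorem 3 (Polynomial dilates).** Let $t_1,\dots,t_m$ be nonzero reals, $A\in\mathcal P$ and $\Delta>0$. Suppose that $d(\lambda A,A)\le\Delta$ for $\lambda\in\{1,-1,t_1,\dots,t_m\}$. Then every integer polynomial $p$ of size at most $\ell$ satisfies
$$\delta(p(t)A,A)\le C_m\,\ell\,\Delta,$$
where $C_m$ depends only on $m$.

The proof is in Appendix C. The bound is linear in $\ell$, although $p$ may have of order $\ell^m$ monomials. This is what makes the converse match the coding scheme.

### B. The compound broadcast channel

**Theorem 4.** Suppose both inputs may depend on both messages, and
$$Y_j=\rho(b_jX_1+X_2)+G_j,\qquad Z_k=\rho(a_kX_1+X_2)+G'_k,$$
with $3\le N\le M$ and $M\ge4$. For almost all gains,
$$C_{\rm sum}=\tfrac23\log P-\Theta\big((\log P)^{1-1/(M-2)}\big).$$

The leading term is due to [9], [10].

*Proof.* The proof of Lemma 1 gives (3) for the slopes $\sigma(b_j)$. It gives the same with the roles of the $a$'s and $b$'s exchanged.

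For achievability, send each message on one aligned stream of Appendix B, at full power and with rate $\frac23$. By Lemma 3, each message achieves $L(\frac23-O(1/D))-O(1)$.

For the converse, let $X=(X_1^n,X_2^n)$. Fano's inequality gives
$$nR_1\le I(X;Y_1^n|W_2)+O(n),\qquad nR_2\le nL-\max_kI(X;Z_k^n|W_2)+O(n).$$
Theorem 2 yields $R_2+(\frac12+\frac cD)R_1\le L+O(1)$. Symmetrically, $R_1+\frac12R_2\le L+O(1)$. If $R_1\ge L/4$, the sum of these two bounds proves the claim. Otherwise $R_1+R_2\le\frac54L+O(1)$. ∎

## V. Comments and Discussion

In the regime of Corollary 2, the weak interference outer bound of [5] has sum GDoF $2-\beta$, while the true value is $2-(\alpha+\beta)/2$. Further secondary receivers do not lower this value, but they slow the approach to it. To come within $\epsilon$ of it, $\log P$ must be of order $\epsilon^{-(M-2)}$ as $\epsilon\to0$, whatever code is used. The number of primary receivers does not affect this exponent.

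### Future line of work

The constants $c$ and $C$ in Theorem 1 do not match, so for $M\ge4$ we obtain the order of the second term but not its coefficient. The constants are not uniform in the gains. Secondary receivers with different strength exponents are not covered.

## Appendix A. Basic Properties and Results

### Entropy rules

These rules are standard; see [21], [22].

- **(P1)** $\delta(U,V+V')\le\delta(U,V)$ for independent $V,V'$, by data processing.
- **(P2)** $\delta(U,W)\le\delta(U,V)+\delta(V,W)$, and likewise for $d$. Indeed, $h(U+W)\le h(U+V+W)\le h(V+W)+\delta(U,V)$.
- **(P3)** $\delta(\lambda U,\lambda V)=\delta(U,V)$ for $\lambda\ne0$.
- **(P4)** If the $V_i$ are independent and the $U_i$ are arbitrarily dependent, then $\delta(\sum U_i,\sum V_i)\le\sum\delta(U_i,V_i)$. Indeed, the left side is at most the mutual information across the parallel channels $U_i\mapsto U_i+V_i$.
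- **(P5)** If $U\in\mathcal P$ and $I(U;W)<\infty$, the conditional law $U|W$ lies in $\mathcal P$ almost surely, and $\mathbb E\,d(U|W,V)\le d(U,V)+I(U;W)$. This follows from $h(U+V|W)\le h(U+V)$.

### Proof of Lemma 1

We use the following theorem of Mikhailov [23]; the case $m=1$ is due to Nesterenko [24].

*For $m\ge1$ and almost every $t\in\mathbb R^m$, there is $\kappa_0$ such that $|p(t)|\ge2^{-\kappa_0\ell^{m+1}}$ for every $\ell\ge1$ and every nonzero integer polynomial $p$ of size at most $\ell$.*

For $m=0$ the same statement is trivial.

Fix such a $t$. There are $2^{O(\ell^{m+1})}$ pairs $(p,q)$ of size at most $\ell$. For each pair with $q\ne0$, the set of $s$ violating (3) has measure at most $2\cdot2^{-(\kappa-\kappa_0)\ell^{m+1}}$. For large $\kappa$, the Borel–Cantelli lemma leaves finitely many violations for almost every $s$. Almost every $s$ also makes all the $p(t)+sq(t)$ nonzero, so enlarging $\kappa$ removes these violations. Thus (3) holds for almost all $(t,s)$.

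Put $\tau(x)=(a_1-x)/(x-a_2)$. Fix generic $a_1,a_2,b_j$, and fix $a\in\{\infty,0,1/b_j\}$. Then
$$(t,\sigma(a))=\big(\tau(a_4),\dots,\tau(a_M),\tau(a)\big)/\tau(a_3)$$
is a birational function of $(a_3,\dots,a_M)$, so null sets pull back to null sets. This applies to each of the finitely many labellings. The $|\tau(a_k)|$, $k\ge3$, are distinct almost everywhere, and we give the label 3 to the largest. ∎

### Approximation by polynomial values

**Lemma 2.** Let $m\ge1$, and let $t\in(-1,1)^m$ satisfy (3) with $q=0$. For every real $x=O(1)$ and every $E\ge1$, some integer polynomial $p$ of size $O(E^{1/(m+1)})$ has $|x-p(t)|\le2^{-E}$.

*Proof.* There are $2^{e^{m+1}}$ polynomials with degree less than $e$ in each variable and integer coefficients in $[0,2^e)$. Their values at $t$ have modulus at most $e^m2^e$. By the pigeonhole principle and (3), for $e\ge e_0$ some difference $q_e$ of two of them has size at most $(m+1)e$ and satisfies
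$$\tfrac12e^{m+1}\le-\log|q_e(t)|\le\kappa'e^{m+1}.$$

Put $C_0=\kappa'e_0^{m+1}$. For each $u\ge0$ we construct a polynomial $Q_u$ with
$$2^{-u}\le|Q_u(t)|\le2^{C_0-u}.$$
If $u\le C_0$, take $Q_u=1$. Otherwise take the largest $e$ with $\kappa'e^{m+1}\le u$, and set $Q_u=q_eQ_{u'}$ with $u'=u+\log|q_e(t)|$. Then $0\le u'\le(1-c)u$. Size bounds add under multiplication, so summing a geometric series shows that $Q_u$ has size $O((1+u)^{1/(m+1)})$.

Starting from $x$, successively subtract the nearest integer multiple of $Q_0(t),Q_1(t),\dots,Q_{\lceil E+C_0\rceil}(t)$. Every multiplier is $O(1)$, and the final remainder is at most $2^{-E}$. The subtracted polynomials sum to the required $p$. ∎

## Appendix B. Proof of Achievability

### A decoding lemma

Call a finite subset $\mathcal U$ of a Euclidean space *spread* if its points have norm $O(1)$ and
$$\sum_{u'\in\mathcal U\setminus\{u\}}\|u-u'\|^{-1}=O(|\mathcal U|)\qquad\text{for every }u\in\mathcal U.$$

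**Lemma 3.** Let
$$Y=\sum_ic_i\rho^{y_i}\langle\theta_i,U_i\rangle+G$$
have $O(1)$ terms, with $|c_i|=\Theta(1)$. The $\theta_i$ are standard Gaussian vectors, each $U_i$ lies in a spread set $\mathcal U_i$, and all these variables are independent. For $i$ in a set $\mathcal S$, suppose $U_i$ is uniform and $\log|\mathcal U_i|\ge q_iL$. For $i\notin\mathcal S$, suppose $\log|\mathcal U_i|\le q_iL+1$. Then
$$I(U_{\mathcal S};Y|\theta)\ge L\inf_{x\ge0}\Big[x+\sum_{i\in\mathcal S:\,y_i>x}q_i-\sum_{i\notin\mathcal S:\,0<y_i\le x}q_i\Big]-O(1).\tag{5}$$

We call $y_i$ the *level* of stream $i$.

*Proof.* Merge $G$ and the streams of nonpositive level into an independent noise of bounded power, and discard the $U_i$ and $\theta_i$ of those streams. This cannot increase the mutual information. Define
$$\psi(u_{\mathcal S},y,\theta)=\sum_{(u_i\in\mathcal U_i)_{i\notin\mathcal S}}\exp\Big(-\tfrac12\big(y-\textstyle\sum_ic_i\rho^{y_i}\langle\theta_i,u_i\rangle\big)^2\Big).$$
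Let $U'_{\mathcal S}$ be an independent copy of $U_{\mathcal S}$. The Donsker–Varadhan inequality gives
$$I(U_{\mathcal S};Y|\theta)\ge\mathbb E\log\psi(U_{\mathcal S},Y,\theta)-\log\mathbb E\,\psi(U'_{\mathcal S},Y,\theta).$$
The first term is at least $-O(1)$, as one sees by keeping only the true symbols in the sum.

For the second term, fix the true tuple $U$ and a competing tuple $u'$. The average of the exponential over $\theta$ and the noise is at most
$$\Big(1+\sum_ic_i^2\rho^{2y_i}\|U_i-u_i'\|^2\Big)^{-1/2}.$$
The competitor $u'=U$ contributes at most $\prod_{i\in\mathcal S}|\mathcal U_i|^{-1}$, which corresponds to $x=0$. Group the other competitors by a stream of highest level $x$ on which they differ from $U$. They agree with $U$ on all higher streams. By the spread property, such a group contributes at most
$$O(\rho^{-x})\prod_{i\in\mathcal S:\,y_i>x}|\mathcal U_i|^{-1}\prod_{i\notin\mathcal S:\,y_i\le x}|\mathcal U_i|.$$
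Summing the $O(1)$ groups proves (5). ∎

### Alphabets

A *plain stream of rate $q$* is uniform on the standard basis of $\mathbb R^{\lceil2^{qL}\rceil}$. This set is spread.

For the aligned stream we use monomials, as in [11]. Let $\mathcal B_e$ be the set of numbers $2^{-e}p(t)$, where $p$ has degree less than $e$ in each variable and integer coefficients in $[0,2^e)$. Then $|\mathcal B_e|=2^{e^{m+1}}$. These sets are uniformly bounded because $|t_i|<1$. For $u,v\in\mathcal B_e$,
$$u,\ v,\ u+v,\ u+t_iv\ \in\ \{2x:x\in\mathcal B_{e+1}\}.\tag{6}$$

**Lemma 4.** There are constants $\kappa_2,J_0$ such that the following holds for fixed $J\ge J_0$, uniformly in $e$. The set $\mathcal B_e^J$ is spread. If $s$ is a slope in Assumption 2 and $|s'-s|\le2^{-\kappa_2e^{m+1}}$, then $(u,v)\mapsto u+s'v$ is injective on $\mathcal B_e^2$, and $(\mathcal B_e+s'\mathcal B_e)^J$ is spread.

*Proof.* Put $\epsilon_i=2^{-\kappa_1i^{m+1}}$. By (3), we can choose $\kappa_1$ and then $\kappa_2$ so that, for $1\le i\le e$, distinct pairs in $\mathcal B_i^2$ give values $u+s'v$ at least $2\epsilon_i$ apart. In particular, the points of $\mathcal B_i$ are this far apart.

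Fixing all binary digits other than the top $i$ digits of the monomials with degrees less than $i$ partitions $\mathcal B_e$ into translates of $\mathcal B_i$. Hence, in either product set, the fraction of points at distance less than $\epsilon_i$ from a given point is at most $2^{-Ji^{m+1}}$. No other point is closer than $\epsilon_e$. The sum in the definition of a spread set, divided by $|\mathcal U|$, is therefore at most
$$\sum_{i\ge0}2^{-Ji^{m+1}+\kappa_1(i+1)^{m+1}}.$$
This is finite for $J\ge2^{m+1}\kappa_1+1$. ∎

An *aligned stream of rate $r_1$* is a pair $(A',B')$ uniform on $\mathcal B_e^J\times\mathcal B_e^J$, where $e$ is the least integer with $2Je^{m+1}\ge r_1L$. If $r_1$ is bounded below by a positive constant, then $e=\Theta(D)$ and
$$J(e+1)^{m+1}\le\big(\tfrac12+O(1/D)\big)r_1L.\tag{7}$$

### The scheme

Every point of $\Pi(w)$ is dominated in $(d_1,d_2)$ by a convex combination of vertices. By time sharing, it suffices to treat a vertex.

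At a vertex, Cramer's rule expresses $r_1$ as a ratio of determinants. The numerator has the column of $r_1$ replaced, so it does not depend on $w$. The denominator is bounded. Hence $r_1$ is either zero or at least a positive constant independent of $w$. In the first case we omit the aligned stream. In the second, (7) is at most $wr_1L$ for $w=\frac12+\frac CD$ with $C$ large.

Let $0=v_0<v_1<\dots<v_I$ list zero and the positive arguments of $f$ occurring in (4). The messages are carried as follows:

- $W_2$ uses plain streams $V_i$ of rates $f(v_i)-f(v_{i-1})$, for $i\in[1:I]$.
- $W_1$ uses plain streams $U_0$ and $U_2$ of rates $r_0$ and $K$, and an aligned stream of rate $r_1$.

Define $(\xi_1,\xi_2)$ through (1) with $A=\langle\theta_1,A'\rangle$ and $B=\langle\theta_1,B'\rangle$. Send
$$
\begin{aligned}
X_1&=c_0\big[\langle\theta_0,U_0\rangle+\rho^{z-\alpha}\xi_1+\rho^{-\alpha}\langle\theta_2,U_2\rangle\big],\\
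X_2&=c_0\Big[\langle\theta_0,U_0\rangle+\rho^{z-1}\xi_2+\rho^{-1}\langle\theta_2,U_2\rangle+\sum_i\rho^{-v_{i-1}}\langle\theta'_i,V_i\rangle\Big].
\end{aligned}
$$
A small constant $c_0$ meets the power constraints. The Gaussian vectors, jointly denoted $\theta$, form a coded time-sharing variable. With independent random codebooks, and with each receiver treating the other message as noise, we achieve
$$R_1=\min_jI(U_0,A',B',U_2;Y_j|\theta),\qquad R_2=\min_kI(V_1,\dots,V_I;Z_k|\theta).$$

For $v\le v_I$, the streams $V_i$ with $v_{i-1}<v$ have total rate at least $f(v)$. Equality holds when $v$ is one of the $v_i$.

**Primary receiver $j$.** The streams $U_0$ and $U_2$ arrive at levels $y_{j0}$ and $y_{j1}-z$. The aligned stream arrives at level $y_{j1}$, with symbol $A'+s'B'$. Here $s'=s+O(\rho^{-\epsilon})$ for a constant $\epsilon>0$. The slope $s$ is $\sigma(\infty)$, $\sigma(0)$ or $\sigma(1/b_j)$ according as $\gamma_j-\alpha$ is greater than, less than or equal to $\beta_j-1$.

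Choose $J\ge\max(J_0,2\kappa_2K/\epsilon)$. Since $e^{m+1}\le KL/J$ for large $P$, Lemma 4 applies.

The interfering streams with level in $(0,x]$ have total rate at most $f(\beta_j)-f(\beta_j-x)$. So the bracket in (5) is at least $g_j(x)$ plus the rate of the desired streams above level $x$. On the three ranges $x\ge y_{j0}$, $y_{j1}\le x<y_{j0}$ and $y_{j2}\le x<y_{j1}$, it is at least the respective term in the first line of (4). For $x<y_{j2}$ it is at least $K\ge d_1$. Thus $R_1\ge Ld_1-O(1)$.

**Secondary receiver $k$.** The stream $U_2$ has level zero and $U_0$ has level $\max(\alpha,1)$. The aligned stream has level $z$. By (2), (6) and (7), its symbol lies in a spread set of logarithmic size at most $wr_1L$.

The desired rate above level $x$ is at least $f(1-x)$, and $x+f(1-x)$ is nondecreasing. On the ranges $x<z$, $z\le x<\max(\alpha,1)$ and $x\ge\max(\alpha,1)$, the bracket in (5) is therefore at least the respective term in the second line of (4). Thus $R_2\ge Ld_2-O(1)$. ∎

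## Appendix C. Proof of Theorem 3

Constants in this appendix depend only on $m$. We write $U^{(j)}=U_1+\dots+U_j$ for a sum of independent copies of $U$.

### A nearby vector whose sums grow slowly

The following argument is adapted from [19].

**Lemma 5.** Let $d(A,A)\le\Delta$ and let $k\ge1$ be an integer. There is $V\in\mathcal P$ with $d(V,A)\le8k\Delta$ and $\delta(V^{(2^k)},V)\le20k\Delta$.

*Proof.* Put $\eta=1/(4k)$. Choose $(U,V)\in\mathcal P^2$ within $2^{-k}\Delta$ of the infimum of
$$d(U,V)+\eta\,d(U,A)+\eta\,d(V,A).$$
Comparison with $(A,A)$ shows that this quantity is at most $2\Delta$. Hence $d(U,V)\le2\Delta$ and $d(V,A)\le8k\Delta$.

Let $F_j=h(U^{(j)})-h(U)+h(V^{(j)})-h(V)$. The chain rule gives
$$
\begin{aligned}
&h(U^{(j)}+V^{(j)})+h(U+V)\\
&\qquad\ge h(U^{(j+1)}+V^{(j+1)})+h(U_{j+1}+V_{j+1}\mid U^{(j+1)},V^{(j+1)}).
\end{aligned}
$$
Also $h(U^{(j)})+h(U)=h(U^{(j+1)})+h(U_{j+1}|U^{(j+1)})$, and likewise for $V$. Therefore
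$$d(U^{(j)},V^{(j)})+d(U,V)\ge d(U^{(j+1)},V^{(j+1)})+\mathbb E\,d\big(U_{j+1}|U^{(j+1)},\,V_{j+1}|V^{(j+1)}\big).$$

By near-minimality and (P5), the last term is at least $d(U,V)-\eta(F_{j+1}-F_j)-2^{-k}\Delta$. Summing gives
$$d(U^{(j)},V^{(j)})\le3\Delta+\eta F_j\qquad(j\le2^k).$$
By (P2), both $\delta(U^{(j)},U^{(j)})$ and $\delta(V^{(j)},V^{(j)})$ are at most $d(U^{(j)},V^{(j)})$. Hence $F_{2j}\le(1+2\eta)F_j+6\Delta$. Starting from $F_1=0$, we obtain
$$\delta(V^{(2^k)},V)\le F_{2^{k+1}}\le6(k+1)(1+2\eta)^k\Delta\le20k\Delta.\qquad∎$$

### Step 1: A median satisfies strong data processing

Take $V$ from Lemma 5 with $k=2\ell$. Let $\omega=\pm t_1^{i_1}\cdots t_m^{i_m}$ have a uniform sign and independent uniform exponents in $\{0,\dots,4\ell-1\}$. By (P2) and (P3), every value of $\omega$ satisfies $d(\omega A,A)=O(\ell\Delta)$. Hence
$$d(\omega V,V)=O(\ell\Delta).\tag{8}$$

Let $\Phi(U)=\mathbb E_\omega\,d(U,\omega V)$. Choose $U\in\mathcal P$ within $\tau=4^{-\ell}\Delta$ of the infimum of $\Phi$. Since $\Phi(U)\le\Phi(V)+\tau$, (8) and (P2) give
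$$d(U,V)=O(\ell\Delta).\tag{9}$$

Let $W$ be any variable with $I(U;W)<\infty$, and take $V$ independent of $(U,W)$. Expanding $\mathbb E\,\Phi(U|W)\ge\Phi(U)-\tau$ gives
$$2\,\mathbb E_\omega I(W;U+\omega V)\le I(W;U)+\tau.$$

Let $\mu$ be a signed monomial of degree at most $\ell$, evaluated at $t$. The laws of $\omega/\mu$ and $\omega$ are within $\frac14$ in total variation. Each mutual information on the left lies between $0$ and $I(W;U)$. Hence
$$\mathbb E_\omega I(W;\mu U+\omega V)\le\tfrac34I(W;U)+\tau.\tag{10}$$

### Step 2: Independent sums

Let $S=\sum_{i=1}^\nu\mu_iU_i$, where $\nu\le4^\ell$, the $\mu_i$ are such signed monomials, and the $U_i$ are independent copies of $U$. We claim that
$$\delta(S,V)=O(\ell\Delta).\tag{11}$$

Take independent copies $V_0,\dots,V_\nu$ of $V$. Put $W=S+V_0$ and $T_i=\mu_iU_i+\omega V_i$. For fixed $\omega$, the chain rule and data processing give
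$$I(W;T_1,\dots,T_\nu)\le\sum_iI(W,U_1,\dots,U_{i-1};T_i).$$
Average over $\omega$ and apply (10) to each term. Since the $U_i$ are independent,
$$\mathbb E_\omega I(W;T_1,\dots,T_\nu)\le\tfrac34I(W;U_1,\dots,U_\nu)+\nu\tau\le\tfrac34\delta(S,V)+\Delta.$$

On the other hand, $W-\sum_iT_i=V_0-\omega V^{(\nu)}$. Hence
$$I(W;T_1,\dots,T_\nu)\ge h(W)-h(V_0-\omega V^{(\nu)})=\delta(S,V)-\delta(-\omega V^{(\nu)},V).$$
The subtracted term is at most $\delta(V^{(\nu)},V)+\delta(-\omega V,V)$. This is $O(\ell\Delta)$ by Lemma 5 and (8). Comparing the upper and lower bounds proves (11).

### Step 3: The dependent sum

We may assume $p(t)\ne0$. Write $p(t)=\mu_1+\dots+\mu_\nu$ as a sum of $\nu\le2^\ell$ signed monomials. Let $S=\sum_i\mu_iS_i$, where the $S_i$ are independent copies of $U^{(\nu)}$. Then (11) applies to both $S$ and $U^{(\nu)}$.

By (P1), the increments $\delta(U,U^{(j)})$ are nonincreasing in $j$. Their sum over $j\in[1:\nu]$ is $\delta(U^{(\nu)},U)$. So (P4), (9) and (11) give
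$$\delta(p(t)U,S)\le\nu\,\delta(U,U^{(\nu)})\le\delta(U^{(\nu)},U)\le\delta(U^{(\nu)},V)+\delta(V,U)=O(\ell\Delta).$$
Finally, (P2) and (P3) give
$$\delta(p(t)A,A)\le\delta(A,U)+\delta(p(t)U,S)+\delta(S,V)+\delta(V,A)=O(\ell\Delta).\qquad∎$$

## Appendix D. Proof of Theorem 2

Write $H_*=\max_kH(a_k,1)$ and $H=H(\lambda,\mu)$.

### Step 1: The projections are nearly independent in pairs

Let $S_i=\xi_i+G_i$ for $i=1,2$. The vector $\lambda\xi_1+\mu\xi_2+G$ differs from $\lambda S_1+\mu S_2$ by noise of bounded power. Hence $H\le I(\xi;S_1,S_2|Q)+O(n)$, and so $h(S_1,S_2|Q)\ge H-O(n)$. By data processing, $h(a_kS_1+S_2|Q)\le H_*+O(n)$.

Let $(A,B)$ be the coordinates (1) of $(S_1,S_2)$. Any two forms in (2) are a fixed invertible linear image of $(S_1,S_2)$. Their mutual information given $Q$ is therefore at most
$$\Gamma:=2H_*-H+C_1n,$$
where $C_1$ is chosen large enough that also $\Gamma\ge n$.

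If $M=3$, then $\Gamma\ge0$ and $H=O(nL)=O(nD)$ prove the theorem. From now on let $M\ge4$.

### Step 2: Passing to independent copies

We use the entropic Balog–Szemerédi–Gowers argument [21], in the manner of [17]. Suppress the conditioning on $Q$ for the moment.

Let $\tilde A$ be a conditionally independent copy of $A$ given $B$, and put $E=A-\tilde A$. Then
$$
\begin{aligned}
h(A,\tilde A,B)&=h(E,A,A+B)\le h(E)+h(A|E)+h(A+B|E)\\
&=h(A,\tilde A)+h(A+B,\tilde A+B)-h(E).
\end{aligned}
$$
Since $h(A,\tilde A,B)=h(B)+2h(A|B)$, subadditivity gives
$$h(E|B)-h(A|B)\le I(A;B)+I(A;A+B)+I(B;A+B)\le3\Gamma.\tag{12}$$

Now let $\tilde B$ be a conditionally independent copy of $B$ given $(A,Q)$. Then $I(A,B;\tilde B|Q)\le\Gamma$. So conditioning on $\tilde B$ raises each mutual information of Step 1 by at most $\Gamma$.

Let $(A_u,B_u)$ have the law of $(A,B)$ given $(Q,\tilde B)=u$. Its joint entropy is finite almost surely. Since $(Q,A,\tilde B)$ has the law of $(Q,A,B)$, (12) says that
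$$\mathbb E\,\delta(-A_u,A_u)\le3\Gamma.$$

Fix $r\in\{1,t_1,\dots,t_m\}$ and put $T=A_u+rB_u$. For an independent copy $A_u'$ of $A_u$,
$$h(A_u'+rB_u)\le I(B_u;T)+h(A_u'+rB_u\mid T)\le I(B_u;T)+h(A_u'-A_u).$$
Moreover, $h(A_u)-h(rB_u)=I(A_u;T)-I(B_u;T)$. Hence
$$d(rB_u,A_u)\le2\delta(-A_u,A_u)+I(A_u;T)+I(B_u;T).$$
The mean of the right side is at most $10\Gamma$.

By (P2) and (P3), $d(rA_u,A_u)\le d(A_u,B_u)+d(rB_u,A_u)$. Also $d(-A_u,A_u)=2\delta(-A_u,A_u)$. Thus $A_u$ satisfies the hypothesis of Theorem 3 with some $\Delta_u\ge d(A_u,B_u)$ of mean $O(\Gamma)$.

### Step 3: Bounding the target projection

Write $\lambda S_1+\mu S_2=\lambda'A+\mu'B$, with $\lambda',\mu'=O(1)$. By Lemma 2, there are polynomials $p,q$ of size $O(D)$ such that $p(t)$ and $q(t)$ are within $\rho^{-K}$ of $\lambda'$ and $\mu'$. Therefore
$$\Xi:=\lambda S_1+\mu S_2+G=p(t)A+q(t)B+R,\qquad\mathbb E\|R\|^2=O(n).$$

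Condition on $(Q,\tilde B)=u$, add three independent copies of $A_u$ to $\Xi$, and apply (P4) and (P1). This gives
$$h(\Xi_u)\le h(A_u)+2\delta(A_u,A_u)+\delta(p(t)A_u,A_u)+\delta(q(t)B_u,A_u)+\delta(R_u,A_u).$$
We have $\delta(q(t)B_u,A_u)\le\delta(B_u,A_u)+\delta(q(t)A_u,A_u)$. So by Theorem 3 the three middle terms have mean $O(D\Gamma)$.

For the last term, use $\delta(R_u,A_u)\le\delta(R_u,G')+\delta(G',A_u)$. The first summand has mean $O(n)$ by the power bound on $R$. The second has mean at most
$$h(A+G'|Q)-h(A|Q)+\Gamma\le n/2+\Gamma.$$
Here we used (P1) and the fact that $A$ contains independent Gaussian noise of variance at least one.

Removing the conditioning on $\tilde B$ costs at most $\Gamma$. Hence $h(\Xi|Q)\le h(A|Q)+O(D\Gamma)$. Since $H\le h(\Xi|Q)-h(G)$, we conclude that
$$H\le H_*+C_2D\,(2H_*-H+C_1n).$$
Rearranging,
$$H_*\ge\Big(\frac12+\frac1{2+4C_2D}\Big)H-O(n).\qquad∎$$

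## Appendix E. Proof of the Converse

All signals are now vectors of length $n$, and $X=(X_1,X_2)$. Take $n$ large enough that the Fano terms are at most $n$. We repeatedly use the Gaussian maximum entropy bound in the following form. If a noisy observation can be predicted from the conditioning variables with error power $O(\rho^{2y})$, $y\ge0$, then its conditional mutual information with $X$ is at most $nyL+O(n)$.

**The parameters.** Let $F(v)=I(X_2;\rho^vX_2+G|W_1)$. This function is nondecreasing, and $F(0)\le n/2$. For $v'>v$,
$$h(\rho^{v'}X_2+G|W_1)-n(v'-v)L=h(\rho^vX_2+\rho^{v-v'}G|W_1)\le h(\rho^vX_2+G|W_1).$$
Hence $f(v)=(F(v)-F(0))^+/(nL)$ is a profile, and $F(v)=nLf(v)+O(n)$. Multiplying $X_2$ by a fixed nonzero gain changes $F$ by $O(n)$.

Introduce the genie signals, each with fresh noise,
$$T=(\rho^{\alpha-z}X_1+\tilde G_1,\ \rho^{1-z}X_2+\tilde G_2),$$
$$Y_{ji}=\rho^{-y_{ji}}(\rho^{\gamma_j}X_1+b_j\rho^{\beta_j}X_2)+\tilde G_{ji},\qquad i=0,1,2.$$
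Define $r_0$ and $r_1$ by
$$nLr_0=I(X;T|W_2),\qquad nLr_1=\max_jI(X;Y_{j2}|W_2,T).$$

**Primary receivers.** Giving $Y_{ji}$ to receiver $j$ yields
$$
\begin{aligned}
nR_1&\le I(W_1;Y_{ji})+I(X;Y_j|Y_{ji})-I(X;Y_j|Y_{ji},W_1)+O(n)\\
&\le I(X;Y_{ji}|W_2)+nLy_{ji}-I(X;Y_j|W_1)+I(X;Y_{ji}|W_1)+O(n)\\
&=I(X;Y_{ji}|W_2)+nL\,g_j(y_{ji})+O(n).
\end{aligned}
$$
The first term is bounded in each case:

- For $i=0$ it is $O(n)$, since $Y_{j0}$ has bounded power.
- For $i=1$ it is at most $nLr_0+O(n)$, since $T$ predicts $Y_{j1}$ with bounded error power.
- For $i=2$ it is at most $nL(r_0+r_1)$, by the chain rule.

This proves the first line of (4), up to $O(1/L)$.

**Secondary receivers.** Apply Theorem 2 with $\xi=(\rho^\alpha X_1,\rho X_2)$ and $Q=(W_2,T)$. Each $Y_{j2}$ is a noisy projection of $\xi$ with bounded coefficients. So some $k$ satisfies
$$I(X;Z_k|W_2,T)\ge nLwr_1-O(n),\qquad w=\tfrac12+\tfrac cD.$$
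Also $I(X;Z_k|T)\le nLz+O(n)$. Giving $T$ to receiver $k$ therefore yields
$$nR_2\le I(W_2;T)+nL(z-wr_1)+O(n).$$
We bound $I(W_2;T)$ in two ways:
$$
\begin{aligned}
I(W_2;T)&\le I(X;T|W_1)=nLf(1-z)+O(n),\\
I(W_2;T)&=I(X;T)-nLr_0\le nL\big(\max(\alpha,1)-z-r_0\big)+O(n).
\end{aligned}
$$
Finally, $nR_2\le I(X;Z_k|W_1)+O(n)=nLf(1)+O(n)$. These three bounds give the second line of (4), up to $O(1/L)$. ∎

## References

[1] N. Devroye, P. Mitran and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[2] W. Wu, S. Vishwanath and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[3] A. Jovičić and P. Viswanath, "Cognitive radio: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] S. Rini, D. Tuninetti and N. Devroye, "Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results," arXiv:1010.5806.

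[5] M. Benammar, P. Piantanida and S. Shamai, "Capacity results for the multicast cognitive interference channel," arXiv:1603.01420.

[6] A. Khisti, U. Erez, A. Lapidoth and G. Wornell, "Carbon copying onto dirty paper," arXiv:cs/0511095.

[7] S. Rini and S. Shamai, "On the capacity of the carbon copy onto dirty paper channel," arXiv:1707.02398.

[8] H. Weingarten, S. Shamai and G. Kramer, "On the compound MIMO broadcast channel," *Information Theory and Applications Workshop*, 2007.

[9] T. Gou, S. A. Jafar and C. Wang, "On the degrees of freedom of finite state compound wireless networks," arXiv:0909.4177.

[10] M. A. Maddah-Ali, "On the degrees of freedom of the compound MIMO broadcast channels with finite states," arXiv:0909.5006.

[11] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

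[12] C. T. Li and A. Özgür, "Channel diversity needed for vector space interference alignment," arXiv:1402.5326.

[13] R. Etkin, D. Tse and H. Wang, "Gaussian interference channel capacity to within one bit," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[14] A. Raja, V. M. Prabhakaran and P. Viswanath, "The two user Gaussian compound interference channel," arXiv:0801.3112.

[15] R. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[16] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," arXiv:1506.01866.

[17] T. Tao, "Sum-difference exponents for boundedly many slopes, and rational complexity," arXiv:2511.15135.

[18] E. Li, "A proof of Tao's conjecture on sum-difference exponents and rational complexity," arXiv:2612.38451.

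[19] R. Raghavan, "Improved bounds for the Freiman–Ruzsa theorem," arXiv:2512.11217.

[20] W. T. Gowers, B. Green, F. Manners and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025.

[21] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, 2010.

[22] I. Kontoyiannis and M. Madiman, "Sumset and inverse sumset inequalities for differential entropy and mutual information," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[23] S. V. Mikhailov, "Transcendence type for almost all points in real m-dimensional space," *Sb. Math.*, vol. 198, 2007.

[24] Yu. V. Nesterenko, "Order function for almost all numbers," *Mat. Zametki*, vol. 15, 1974.
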